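# Possibilistic Computation Tree Logic over Finitely-Valued Kripke Structures: A Short Proof of Decidability and Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yongming Li proved that possibilistic computation tree logic (PoCTL), interpreted over normalized finitely-valued possibilistic Kripke structures, has the finite-model property and a sound and weakly complete finitary axiomatization, and that satisfiability of its unbounded language is EXPTIME-complete. We give a short proof of these results for the same structures and the same axioms. One application of the induction rule shows that, for each eventuality, the consistent types can be listed so that a pending eventuality is passed on to earlier types. Writing these lists around a circle gives a model. The argument treats possibility and necessity, and strict and non-strict thresholds, together. It also lowers the bounds on running time and model size from $2^{O(n^2)}$ to $2^{O(n)}$.

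*Keywords:* computation tree logic; possibility measure; satisfiability; small-model property; axiomatization.

## 1. Introduction

Temporal logics describe how a system may evolve, and their quantitative versions also describe how plausible each evolution is. Possibilistic computation tree logic (PoCTL) [12] is the version of CTL in which a path quantifier bounds the possibility or the necessity of a set of paths. Its models are possibilistic Kripke structures (PKSs), whose transitions carry weights in $[0,1]$.

Model checking for PoCTL was treated in [12]. Li [11] settled satisfiability and axiomatization over finitely-valued PKSs, which have finitely many distinct weights but may have infinitely many states. An example in [11] shows that the finite-model property fails without this restriction.

Li's proof, the only one for PoCTL that we know, adapts the method of Emerson and Halpern for CTL [5]. It builds a weighted tableau, computes two kinds of eventuality ranks, extracts acyclic fragments and splices them into a model. Two further arguments show that satisfiable nodes are never deleted and that every deleted node is refutable. Fragments and the refutation of deleted nodes also underlie the proof for CTL by Doczkal and Smolka [2]. Related logics have been treated by focus games [10] and by $\mathcal O$-adjointness in the Lindenbaum algebra [15]. For the alternation-free $\mu$-calculus, bounds of the form $2^{O(n)}$ are known from tableau games [8].

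Our proof rests on one property of a set of types, which we call *listability*. A listable set gives a model: write its lists around a circle and send each transition to the nearest earlier occurrence of the required type (Theorem 1). The consistent types form a listable set (Theorem 2). Neither proof splits into cases according to the path quantifier. Theorem 2 is used once for validity and once for provability, so no run of the algorithm has to be translated into a derivation. We need no positive normal form, threshold closure, tableau edge relation or fragments.

The main results, all over finitely-valued PKSs, are the following. Here $n$ is the size of the formula after bounded operators are unfolded.

* Satisfiability is decidable in time $2^{O(n)}$, and is EXPTIME-complete for the unbounded language (Theorem 3).
* A satisfiable formula has a model with $2^{O(n)}$ states and a tree model of branching degree $O(n)$ (Corollary 1).
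* Li's axiomatic system is sound and weakly complete (Theorem 4).

These give Theorems 4 and 6 and Corollaries 1–3 of [11], with a different decision procedure and with $n$ in place of $n^2$. Beyond propositional logic, the only result we import is the EXPTIME-hardness of CTL, which is used for the lower bound.

Several ideas are borrowed. Elimination of types is due to Pratt [13], and applying induction to a disjunction of consistent types goes back to Kozen and Parikh [9]. Serving eventualities in turn comes from [5], and attaching one eventuality to each state resembles the focus of [10]. Types are sets of elementary formulas as in [1]. Choosing all transitions of a state at once is the one-step method of coalgebraic logic [14]. The threshold scale, Lemma 1(i), the reduction from CTL, Proposition 1 and the derived rules of Lemma 4 are from [11], and are proved again here. Our contribution is the list condition, the circular model, and the reduction of all the results to these two.

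Section 2 recalls PoCTL. Section 3 treats satisfiability and small models, Section 4 treats the axiomatization, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Possibility distributions and cuts

A *cut* is an interval $[r,1]$ with $0<r\le 1$, or $(r,1]$ with $0\le r<1$, where $r$ is rational. Cuts are linearly ordered by inclusion. Every cut contains $1$ and none contains $0$. Each cut $c$ has two *quantifiers*, $\mathsf E_c$ and $\mathsf A_c$. The letter $Q$ stands for any quantifier.

A *distribution* on a set $U$ is a map $p:U\to[0,1]$ that takes the value $1$. For any set $Y$, write

$$
\begin{aligned}
p\models \mathsf E_cY&\quad\text{if some $u$ with $p(u)\in c$ lies in $Y$},\\
p\models \mathsf A_cY&\quad\text{if every $u$ with $p(u)\in c$ lies in $Y$}.
\end{aligned}
$$

Both conditions are preserved when $Y$ grows.

### 2.2. Syntax of PoCTL

State formulas and path formulas are given by

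$$
\Phi::=\mathit{true}\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid Po_{\sim r}(\varphi)\mid Ne_{\sim r}(\varphi),
\qquad
\varphi::=\bigcirc\Phi\mid\Phi\sqcup\Phi\mid\Diamond\Phi\mid\square\Phi ,
$$

where $a\in AP$ is an atomic proposition, ${\sim}\in\{\ge,>\}$, $r\in[0,1]$ is rational, and $\sqcup$ is until. Formulas with the bound $\ge0$ or $>1$ are read as $\mathit{true}$ or $\mathit{false}=\neg\mathit{true}$, respectively. All other bounds are named by quantifiers:

$$
\mathsf E_{[r,1]}=Po_{\ge r},\qquad \mathsf E_{(r,1]}=Po_{>r},\qquad
\mathsf A_{[r,1]}=Ne_{>1-r},\qquad \mathsf A_{(r,1]}=Ne_{\ge1-r}.
$$

As in [11], the remaining operators are abbreviations. An interval bound is a Boolean combination of lower bounds, and release is the dual of until. Bounded until is unfolded by

$$
Q(\Phi\sqcup^{\le0}\Psi)=\Psi,\qquad
Q(\Phi\sqcup^{\le k+1}\Psi)=\Psi\vee\bigl(\Phi\wedge Q{\bigcirc}Q(\Phi\sqcup^{\le k}\Psi)\bigr).
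$$

The *unbounded language* is the language without bounded operators. The size $n$ of a formula is measured after unfolding, with equal subformulas shared and thresholds written in binary.

An *eventuality* is a formula $e=Q(\Phi\sqcup\Psi)$. For such an $e$ put

$$F_e(\Xi)=\Psi\vee(\Phi\wedge Q{\bigcirc}\Xi).$$

A *core formula* is a state formula without $\Diamond$ and $\square$. Every formula $\Lambda$ has a core translation $\Lambda^*$ with $O(n)$ subformulas. To obtain it, rewrite $\mathsf E_c\square\Phi$ as $\neg\mathsf A_c\Diamond\neg\Phi$ and $\mathsf A_c\square\Phi$ as $\neg\mathsf E_c\Diamond\neg\Phi$, and then rewrite $Q\Diamond\Phi$ as $Q(\mathit{true}\sqcup\Phi)$.

### 2.3. Semantics of PoCTL

A *finitely-valued PKS* is a triple $M=(W,P,L)$. Here $W$ is a countable nonempty set, $L:W\to2^{AP}$ is a labeling, and $P:W\times W\to[0,1]$ has finite range and satisfies $\sup_vP(w,v)=1$ for every $w$. Thus each row $P_w=P(w,\cdot)$ is a distribution. We omit the initial distribution, which does not affect truth at a state. Throughout, satisfiability and validity refer to these structures.

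A path is an infinite sequence of states joined by transitions of positive weight. Its possibility is the infimum of these weights. The possibility of a set of paths is the supremum of the possibilities of its members, with $\sup\varnothing=0$. Atoms, Boolean connectives and path formulas have their usual meanings. A state $w$ satisfies $Po_{\sim r}(\varphi)$ if the set of paths from $w$ satisfying $\varphi$ has possibility $\sim r$. It satisfies $Ne_{\sim r}(\varphi)$ if the set of paths from $w$ violating $\varphi$ has a possibility $x$ with $1-x\sim r$.

Let $[\![\Phi]\!]$ be the set of states satisfying $\Phi$. A *$c$-path* is a path all of whose weights lie in $c$.

**Lemma 1 (Quantifiers and fixed points).** *In a finitely-valued PKS the following hold.*

*(i) $w\models\mathsf E_c\varphi$ iff some $c$-path from $w$ satisfies $\varphi$, and $w\models\mathsf A_c\varphi$ iff every $c$-path from $w$ does.*

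*(ii) $w\models Q{\bigcirc}\Phi$ iff $P_w\models Q[\![\Phi]\!]$.*

*(iii) For $e=Q(\Phi\sqcup\Psi)$, the set $[\![e]\!]$ is the least $Z\subseteq W$ with $f_e(Z)\subseteq Z$, where*
$$f_e(Z)=[\![\Psi]\!]\cup\{w\in[\![\Phi]\!]:P_w\models QZ\}.$$

*Proof.* Since $P$ has finite range, the infima and nonempty suprema above are attained. So a set of paths has its possibility in $c$ exactly when it contains a $c$-path. The formula $\mathsf E_c\varphi$ asserts this of the paths satisfying $\varphi$, and $\mathsf A_c\varphi$ denies it of the paths violating $\varphi$. This proves (i).

Every finite sequence of transitions with weights in $c$ extends to a $c$-path by transitions of weight $1$. Hence (i) gives (ii), and also $f_e([\![e]\!])\subseteq[\![e]\!]$.

Now let $f_e(Z)\subseteq Z$ and $w\models e$. If $Q=\mathsf E_c$, follow a witnessing path backwards from its first $\Psi$-state. Each state met lies in $Z$, so $w\in Z$. If $Q=\mathsf A_c$, any state of $[\![e]\!]\setminus Z$ violates $\Psi$ and therefore satisfies $\Phi$. It thus has a transition with weight in $c$ to a state outside $Z$, and that state again satisfies $e$. If $w\notin Z$, repeating this step gives a $c$-path from $w$ that never meets $\Psi$, a contradiction. ∎

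In particular, $\Lambda^*$ is equivalent to $\Lambda$. Splitting a $c$-path after its first transition also shows that the unfolding of bounded until agrees with its path semantics.

## 3. Satisfiability over finitely-valued PKSs

### 3.1. Types and lists

Fix a core formula $\Lambda$, and let $m$ be the number of eventualities among its subformulas. We assume $m\ge1$, adding the conjunct $\mathsf E_{\{1\}}(\mathit{true}\sqcup\mathit{true})$ if necessary.

Let $\Sigma$ consist of the atoms of $\Lambda$, its subformulas of the form $Q{\bigcirc}\Theta$, and the formula $Q{\bigcirc}e$ for each of its eventualities $e=Q(\Phi\sqcup\Psi)$. Then $|\Sigma|=O(n)$. A *type* is any subset $s$ of $\Sigma$.

For subformulas $\Theta$ of $\Lambda$, define $s\Vdash\Theta$ recursively. For $\Theta\in\Sigma$ it means $\Theta\in s$. The clauses for $\mathit{true}$, $\neg$ and $\wedge$ are the usual ones. For $e=Q(\Phi\sqcup\Psi)$,

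$$s\Vdash e\quad\text{iff}\quad s\Vdash\Psi,\ \text{ or }\ s\Vdash\Phi\text{ and }Q{\bigcirc}e\in s.\tag{1}$$

Let $\|\Theta\|$ be the set of types $s$ with $s\Vdash\Theta$.

Weights will be taken from Li's scale $EV(\Lambda)$. It consists of $0$, $1$, the numbers $r$ and $1-r$ for each threshold $r$ of $\Lambda$, and the midpoint between each two consecutive such numbers.

**Definition 1 (Listable set).** Let $Y\subseteq S$ be sets of types, and let $e=Q(\Phi\sqcup\Psi)$ be an eventuality of $\Lambda$. A type $s\in S$ is *$e$-ready over $Y$ in $S$* if there is a distribution $p:S\to EV(\Lambda)$, called a *witness*, such that

(a) for every $Q'{\bigcirc}\Theta\in\Sigma$, we have $Q'{\bigcirc}\Theta\in s$ iff $p\models Q'\|\Theta\|$;

(b) if $s\Vdash e$ and $s\nVdash\Psi$, then $p\models Q(Y\cap\|e\|)$.

An *$e$-list in $S$* is a sequence of distinct members of $S$, each of which is $e$-ready in $S$ over the set of its predecessors. The list is *maximal* if no type can be appended to it. The set $S$ is *listable* if, for every eventuality $e$ of $\Lambda$, some $e$-list in $S$ contains all of $S$.

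Condition (a) says that $p$ is a correct row of transitions for $s$. Condition (b) says that this row passes a pending $e$ on to earlier types.

### 3.2. From lists to models

**Theorem 1 (Circular model).** *If $S$ is listable and meets $\|\Lambda\|$, then $\Lambda$ has a model with $m|S|$ states and weights in $EV(\Lambda)$.*

*Proof.* For each eventuality $e$ choose an $e$-list containing all of $S$. Write these $m$ lists one after another around a circle, and let $W$ be the set of positions. Each position $w$ carries a type $s_w$ and a witness $p_w$ from its list.

For $t\in S$, let $w^t$ be the first position of type $t$ reached by walking backwards from $w$, taking at least one step. Put

$$P(w,w^t)=p_w(t)\quad(t\in S),\qquad L(w)=s_w\cap AP,$$

and let all other weights be $0$. This is a finite PKS. Write $W_\Theta=\{w:s_w\Vdash\Theta\}$. Since $w^t$ has type $t$, condition (a) becomes

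$$Q{\bigcirc}\Theta\in s_w\iff P_w\models QW_\Theta\qquad\text{for all }Q{\bigcirc}\Theta\in\Sigma.\tag{2}$$

It suffices to prove $[\![\Theta]\!]=W_\Theta$ for all subformulas $\Theta$ of $\Lambda$. We use induction on $\Theta$. The atomic and Boolean cases are immediate, and the case $Q{\bigcirc}\Theta$ follows from (2) and Lemma 1(ii).

Let $e=Q(\Phi\sqcup\Psi)$. By (1), (2) and the hypothesis for $\Phi$ and $\Psi$, we have $f_e(W_e)=W_e$. So $[\![e]\!]\subseteq W_e$ by Lemma 1(iii).

For the converse, number the positions around the circle, starting at the beginning of the $e$-list. Let $w\in W_e$, and assume inductively that all earlier members of $W_e$ satisfy $e$. If $s_w\Vdash\Psi$, then $w\models e$. Otherwise $w\models\Phi$ and $Q{\bigcirc}e\in s_w$. Let $Y$ be the set of types occurring before $w$. Then

$$p_w\models Q(Y\cap\|e\|).$$

If $w$ lies in the $e$-list, this is (b). If $w$ lies in a later list, then $Y=S$ and it follows from (a). For each $t\in Y\cap\|e\|$, the position $w^t$ is earlier than $w$ and belongs to $W_e$, so it satisfies $e$. Hence $P_w\models Q[\![e]\!]$, and $w\in f_e([\![e]\!])\subseteq[\![e]\!]$. ∎

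### 3.3. From consistent formulas to lists

We first record the properties that validity and provability have in common.

**Definition 2 (Logic).** A *logic* is a set of core formulas, whose members are marked by $\vdash$, that contains all instances of propositional tautologies, is closed under modus ponens, and satisfies:

(L1) $\vdash\mathsf E_c{\bigcirc}(\Phi\vee\Psi)\leftrightarrow(\mathsf E_c{\bigcirc}\Phi\vee\mathsf E_c{\bigcirc}\Psi)$ and $\vdash\neg\mathsf E_c{\bigcirc}\mathit{false}$.

(L2) $\vdash\mathsf A_c{\bigcirc}\Phi\leftrightarrow\neg\mathsf E_c{\bigcirc}\neg\Phi$.

(L3) $\vdash\mathsf E_{\{1\}}{\bigcirc}\mathit{true}$, and $\vdash\mathsf E_c{\bigcirc}\Phi\to\mathsf E_d{\bigcirc}\Phi$ whenever $c\subseteq d$.

(L4) If $\vdash\Phi\to\Psi$, then $\vdash Q{\bigcirc}\Phi\to Q{\bigcirc}\Psi$.

(L5) For every eventuality $e$ we have $\vdash F_e(e)\to e$, and $\vdash F_e(\Xi)\to\Xi$ implies $\vdash e\to\Xi$.

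By Lemma 1, the valid core formulas form a logic. By (L5), the conjunct added to $\Lambda$ in Section 3.1 belongs to every logic.

Fix a logic. A set of formulas is *consistent* if it has no finite subset $\Delta$ with $\vdash\neg\bigwedge\Delta$. Below, $\Gamma$ ranges over maximal consistent sets. By Lindenbaum's lemma, $\vdash\Phi$ holds iff $\Phi$ belongs to every $\Gamma$.

From $\vdash F_e(e)\to e$ and (L4) we get $\vdash F_e(F_e(e))\to F_e(e)$. So (L5) gives $\vdash e\leftrightarrow F_e(e)$.

Put $s_\Gamma=\Gamma\cap\Sigma$, and let $K$ be the set of all $s_\Gamma$, the *consistent types*. For a type $s$ and a set $Y$ of types, define

$$\chi(s)=\bigwedge_{\sigma\in s}\sigma\wedge\bigwedge_{\sigma\in\Sigma\setminus s}\neg\sigma,\qquad\chi(Y)=\bigvee_{s\in Y}\chi(s).$$

Then, for every $Y$ and every subformula $\Theta$ of $\Lambda$,

$$\chi(Y)\in\Gamma\iff s_\Gamma\in Y,\qquad\qquad\Theta\in\Gamma\iff s_\Gamma\Vdash\Theta.\tag{3}$$

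The first equivalence is propositional. The second follows by induction on $\Theta$, using (1) and $\vdash e\leftrightarrow F_e(e)$. Consequently $\vdash\Theta\leftrightarrow\chi(\|\Theta\|)$ and $\vdash\chi(Y)\leftrightarrow\chi(Y\cap K)$. By (L4), such equivalents may be exchanged under $Q{\bigcirc}$.

Let $C$ consist of $\{1\}$ and the cuts occurring in $\Lambda$.

**Lemma 2 (One step).** *For each $\Gamma$ there is a distribution $p_\Gamma:K\to EV(\Lambda)$ such that*
$$Q{\bigcirc}\chi(Y)\in\Gamma\iff p_\Gamma\models QY$$
*for every set $Y$ of types and every $Q$ whose cut is in $C$.*

*Proof.* For $c\in C$ let $q_c=\min(c\cap EV(\Lambda))$. This is the left endpoint of $c$ if $c$ is closed, and the next midpoint otherwise. So for $c,d\in C$ we have $q_c\in d$ iff $c\subseteq d$. Define

$$p_\Gamma(t)=\max\bigl(\{0\}\cup\{q_c:c\in C,\ \mathsf E_c{\bigcirc}\chi(t)\in\Gamma\}\bigr).$$

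Let $d\in C$. By (L3), $p_\Gamma(t)\in d$ iff $\mathsf E_d{\bigcirc}\chi(t)\in\Gamma$. By (L1), this holds for some $t\in Y\cap K$ iff $\mathsf E_d{\bigcirc}\chi(Y\cap K)\in\Gamma$. That proves the claim for $\mathsf E_d$. Applying it to the complement of $Y$ and using (L2) proves the claim for $\mathsf A_d$. Finally, $\mathsf E_{\{1\}}{\bigcirc}\chi(K)\in\Gamma$ by (L3), so $p_\Gamma$ takes the value $1$. ∎

**Theorem 2 (Listing the consistent types).** *For every logic, $K$ is listable. If $\Lambda$ is consistent, then $K$ meets $\|\Lambda\|$.*

*Proof.* The second statement follows from (3). For the first, fix an eventuality $e=Q(\Phi\sqcup\Psi)$ of $\Lambda$. Let $Y$ be the set of entries of a maximal $e$-list in $K$, and put $\Xi=\chi(Y\cap\|e\|)$. We show that $s_\Gamma\in Y$ for every $\Gamma$.

By Lemma 2 and (3), $p_\Gamma$ satisfies (a) for the type $s_\Gamma$. It satisfies (b) whenever $e\notin\Gamma$, or $\Psi\in\Gamma$, or $Q{\bigcirc}\Xi\in\Gamma$. Since the list is maximal,

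$$e\notin\Gamma\ \text{ or }\ F_e(\Xi)\in\Gamma\quad\Longrightarrow\quad s_\Gamma\in Y.\tag{4}$$

We have $\vdash\Xi\to e$, so $\vdash F_e(\Xi)\to e$ by (L4) and (L5). Together with (4), this shows that $F_e(\Xi)\in\Gamma$ implies $s_\Gamma\in Y\cap\|e\|$, that is, $\Xi\in\Gamma$. Hence $\vdash F_e(\Xi)\to\Xi$, and (L5) gives $\vdash e\to\Xi$.

Thus $s_\Gamma\in Y$ when $e\in\Gamma$. By (4), the same holds when $e\notin\Gamma$. ∎

### 3.4. The decision procedure

**Lemma 3 (Testing readiness).** *Readiness in $S$ can be tested in time polynomial in $|S|$ and $n$. A ready type has a witness that is nonzero on at most $|\Sigma|+2$ types.*

*Proof.* Conditions (a) and (b), with the requirement that $p$ take the value $1$, amount to at most $|\Sigma|+2$ constraints. Each has one of two forms, for some $Z\subseteq S$ and some cut $c$:

$$(+)\ \text{ some $t\in Z$ has }p(t)\in c;\qquad\qquad(-)\ \text{ no $t\in Z$ has }p(t)\in c.$$

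The negative constraints have a greatest solution: give each $t$ the largest value of $EV(\Lambda)$ that lies in no cut forbidden for $t$. (This is the least specific solution familiar from possibility theory [3].) Positive constraints are preserved when $p$ increases, so it suffices to test them on this one map.

For the second claim, keep one $t$ for each positive constraint and set all other values to $0$. ∎

The procedure starts with $S$ equal to the set of all types.

1. For each eventuality $e$ of $\Lambda$ in turn, build a maximal $e$-list in $S$ by appending ready types, and then replace $S$ by the set of its entries.
2. Repeat step 1 until it leaves $S$ unchanged.
3. Accept iff $S$ meets $\|\Lambda\|$.

**Theorem 3 (Decidability and complexity).** *Satisfiability over finitely-valued PKSs is decidable in time $2^{O(n)}$. For the unbounded language it is EXPTIME-complete.*

*Proof.* Run the procedure on the core translation of the input. The final $S$ is listable, so an accepted formula is satisfiable by Theorem 1.

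Conversely, no member of a listable set $G\subseteq S$ is ever removed. Suppose that a maximal $e$-list in $S$, with set of entries $Y$, misses part of $G$. Take an $e$-list in $G$ containing all of $G$, and let $s$ be its first entry outside $Y$. The predecessors of $s$ lie in $Y$. So its witness, extended by zeros, makes $s$ $e$-ready over $Y$ in $S$, contradicting maximality. Now apply Theorem 2 to the logic of valid formulas and take $G=K$. In this logic a formula is consistent iff it is satisfiable, so every satisfiable formula is accepted.

Step 1 runs at most $2^{|\Sigma|}+1$ times, and each run makes $O(m\,4^{|\Sigma|})$ readiness tests. By Lemma 3 the total time is $2^{O(n)}$.

For the lower bound we use the fact that satisfiability of CTL over Kripke structures in which every state has a successor is EXPTIME-hard ([4], by the method of [7]). Countable structures suffice, since one need only keep a successor of each state and one witnessing or refuting path for each state and subformula. Replace the CTL quantifiers by $\mathsf E_{\{1\}}$ and $\mathsf A_{\{1\}}$. By Lemma 1(i), the resulting formula holds at a state of a finitely-valued PKS iff the original holds there in the graph of weight-$1$ transitions. These graphs are exactly the countable Kripke structures in which every state has a successor. So the translation is a linear reduction. ∎

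**Corollary 1 (Small models and tree models).** *A formula $\Lambda$ that is satisfiable over finitely-valued PKSs has a model with $2^{O(n)}$ states and weights in $EV(\Lambda)$. It also has a finitely-valued tree model of branching degree $O(n)$.*

*Proof.* The core translation does not change $EV(\Lambda)$. Theorems 1 and 2 give a model with at most $m\,2^{|\Sigma|}$ states. With the witnesses of Lemma 3, each state has at most $|\Sigma|+2$ successors. Unwinding this model into a tree preserves the sequences of labels and weights along paths, and hence preserves truth. ∎

**Remark 1 (Binary horizons).** The time bound also holds in terms of the length $\ell$ of an input whose bounded operators have binary horizons, a case left aside in [11]. The reason is monotonicity in the horizon, as for real-time CTL [6]. After unfolding, $\Sigma$ consists of $O(\ell)$ formulas together with a chain $Q{\bigcirc}Q(\Phi\sqcup^{\le j}\Psi)$, $0\le j<k$, for each bounded until of horizon $k$. Each member of a chain implies the next, so a satisfiable type meets the chain in one of its $k+1$ final segments. There are at most $2^{O(\ell)}\prod(k+1)=2^{O(\ell)}$ types of this shape. They include $K$, so the procedure may start from them. It then takes time polynomial in their number and in $n=2^{O(\ell)}$.

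## 4. The axiomatization for PoCTL

### 4.1. The axiomatic system

The following is the system $\mathrm{AxSys}_{\mathrm{PoCTL}}$ of [11], with its original numbering, written in terms of cuts. Here $e$ is an eventuality with quantifier $\mathsf E_c$ or $\mathsf A_c$.

| Name | Scheme |
|---|---|
| A1 | instances of propositional tautologies |
| A2 | $\mathsf E_c{\bigcirc}(\Phi\vee\Psi)\leftrightarrow(\mathsf E_c{\bigcirc}\Phi\vee\mathsf E_c{\bigcirc}\Psi)$ |
| A3 | $Q\Diamond\Phi\leftrightarrow Q(\mathit{true}\sqcup\Phi)$ |
| A4 | $\mathsf E_c\square\Phi\leftrightarrow\neg\mathsf A_c\Diamond\neg\Phi$ and $\mathsf A_c\square\Phi\leftrightarrow\neg\mathsf E_c\Diamond\neg\Phi$ |
| A5 | $\mathsf A_c{\bigcirc}\Phi\leftrightarrow\neg\mathsf E_c{\bigcirc}\neg\Phi$ |
| A6, A7 | $F_e(e)\to e$ |
| A8 | $\mathsf E_{\{1\}}{\bigcirc}\mathit{true}$ |
| A9, A10 | $\mathsf A_c\square(F_e(\Xi)\to\Xi)\to(e\to\Xi)$ |
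| A11 | $\mathsf A_c\square(\Phi\to\Psi)\to(\mathsf E_c{\bigcirc}\Phi\to\mathsf E_c{\bigcirc}\Psi)$ |
| AP1 | $Po_{>r}(\varphi)\to Po_{\ge r}(\varphi)$ |
| AP2 | $Po_{\ge r}(\varphi)\to Po_{>r'}(\varphi)$ for $r>r'$ |
| AP3 | $Po_{\ge r}(\varphi)\to Po_{\ge r'}(\varphi)$ for $r\ge r'$ |

The rules are modus ponens and necessitation: from a theorem $\Phi$ infer $\mathsf A_c{\bigcirc}\Phi$ and $\mathsf A_c\square\Phi$. From now on, $\vdash$ denotes provability in this system.

**Proposition 1 (Soundness).** *Every theorem is valid over finitely-valued PKSs.*

*Proof.* The rules preserve validity. All axioms other than A9 and A10 follow directly from the semantics and Lemma 1.

Suppose $w\models\mathsf A_c\square(F_e(\Xi)\to\Xi)$, and let $R$ be the set of states lying on $c$-paths from $w$. The implication $F_e(\Xi)\to\Xi$ holds throughout $R$, and no transition with weight in $c$ leaves $R$. So $Z=[\![\Xi]\!]\cup(W\setminus R)$ satisfies $f_e(Z)\subseteq Z$. Lemma 1(iii) gives $[\![e]\!]\subseteq Z$. Since $w\in R$, we obtain $w\models e\to\Xi$. ∎

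### 4.2. Weak completeness

**Lemma 4 (Derived rules).** *The provable core formulas form a logic, and $\vdash\Phi\leftrightarrow\Phi^*$ for every $\Phi$.*

*Proof.* We check (L1)–(L5) for arbitrary formulas.

* The first half of (L1) is A2. The second follows from A5 and necessitation of $\mathit{true}$.
* (L2) is A5, and (L3) follows from A8 and AP1–AP3.
* Necessitation and A11 give (L4) for $\mathsf E_c$. Contraposition and A5 then give it for $\mathsf A_c$.
* The first half of (L5) is A6 and A7. The second follows from necessitation, A9 and A10.

By (L4), provable equivalents may be exchanged under $Q{\bigcirc}$. They may also be exchanged under until. Indeed, let $e$ and $e'$ have the same quantifier and provably equivalent arguments. Then $\vdash F_e(e')\to F_{e'}(e')$, so $\vdash F_e(e')\to e'$, and (L5) gives $\vdash e\to e'$. The converse is symmetric. Now $\vdash\Phi\leftrightarrow\Phi^*$ follows by induction on $\Phi$: remove an outermost $\square$ or $\Diamond$ by A4 and A3, and then exchange the arguments. ∎

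**Theorem 4 (Completeness over finitely-valued PKSs).** *A formula is valid over finitely-valued PKSs iff it is provable in $\mathrm{AxSys}_{\mathrm{PoCTL}}$.*

*Proof.* One direction is Proposition 1. If $\Phi$ is not provable, then by Lemma 4 the formula $\neg\Phi^*$ is consistent in the logic of provable core formulas. By Theorems 2 and 1 it has a finite model, so $\Phi$ is not valid. ∎

Applying Theorem 4 to $\bigwedge\Delta\to\Phi$ shows that every semantic consequence $\Phi$ of a finite set $\Delta$ is derivable from $\Delta$. The converse holds because necessitation applies only to theorems.

## 5. Conclusion

Over finitely-valued PKSs, the small-model property, the exponential-time decision procedure and weak completeness all follow from two facts: the consistent types are listable, and lists written around a circle form a model. The proofs of these facts see a quantifier only as a monotone condition on one row of transitions. The arithmetic of thresholds is needed only to build and test such rows, in Lemmas 2 and 3. Finite-valuedness enters through Lemma 1, and the argument does not address satisfiability over unrestricted countable PKSs.
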